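# Separately Continuous Polymatrix Games: The Limits of Minmax

Claude

*Autonomous unpublished manuscript*

We determine how far the minmax theorem for zero-sum polymatrix games extends when strategy sets are compact metric spaces and payoffs are bounded and separately continuous. Fix a connected network in which the two payoffs on each edge stand in a prescribed nonzero ratio. Every game on the network has a Nash equilibrium if and only if the network is zero-sum up to rescaling. Approximate equilibria always exist in exactly one further case: up to rescaling, a single team facing opponents who do not interact. In particular, approximate equilibria can fail to exist in a zero-sum game between two teams of two, and on triangles arbitrarily close to zero-sum.

## 1. Introduction

For finite games, the existence statement in von Neumann's minmax theorem is a special case of Nash's theorem. For infinite games it has a wider reach. On compact strategy sets, the standard extension of Nash's theorem asks for jointly continuous payoffs (Glicksberg [9]). The minmax theorem asks only for bounded payoffs that are continuous in each player's strategy separately.

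Cai, Candogan, Daskalakis, and Papadimitriou [7] generalize the minmax theorem to finite zero-sum polymatrix games, and ask whether it can be generalized further. They give two proofs, one through Nash's theorem and one through duality. We start from the observation that the second proof survives under separate continuity, where the first is unavailable. This gives their question a form that needs no complexity assumption: *on which networks does separate continuity suffice for an equilibrium?*

We answer this for networks in which the two payoffs on every edge are proportional, with a fixed nonzero *exchange rate*. Each edge is then a game of pure conflict or of pure common interest. The answer (Theorem 1) is that only the zero-sum networks guarantee an equilibrium, and that exactly one other family guarantees approximate equilibria.

EXAMPLE 1. Three players bet against each other in pairs. On two of the edges, the winner gains what the loser pays. On the third, one player's payoff is $-(1+\delta)$ times the other's. If $\delta=0$, every separately continuous game of this form has an equilibrium. For each $\delta>0$, some such game has no $\varepsilon$-equilibrium for small $\varepsilon>0$.

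EXAMPLE 2. Four players sit on a path. The middle edge is zero-sum, and each outer edge pays its endpoints equally. Up to terms that do not affect incentives, this is a zero-sum game between two teams. Here too $\varepsilon$-equilibria may fail to exist, although they always exist once any edge is deleted.

The closest earlier result is due to Levy [13], who deduced from a three-player Bayesian game of Simon and Tomkowicz [16] that separately continuous games in general need not have approximate equilibria. We obtain nonexistence under the much stronger restrictions above, and locate its exact boundary.

Our classification parallels known complexity results for finite games. Networks of strictly competitive games are PPAD-complete (Cai and Daskalakis [6]). A team against independent opponents is CLS-complete (Hollender et al. [11]). Two-team polymatrix games are PPAD-hard (Bernasconi et al. [5], Anagnostides et al. [3]). Those results concern accuracies that shrink as the game grows, whereas we need a single infinite game and a fixed accuracy.

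The main step is a bounded smooth perturbation of $\|u\|^2-\|v\|^2$ on Hilbert space whose gradient is bounded away from zero (Theorem 2). It combines two earlier ideas: the maps without approximate fixed points of Lin and Sternfeld [14], and the architecture introduced by Bernasconi and Castiglioni [4] to prove hardness of min-max optimization.

## 2. The main result

We begin with the definitions.

DEFINITION 1. A *network* $\mathcal N$ is a finite connected simple graph $(V,E)$ together with nonzero *rates* $\rho_{ij}=1/\rho_{ji}$ for $[i,j]\in E$. A *game on* $\mathcal N$ consists of

- a nonempty compact metric space $S_i$ for each player $i$;
- for each edge, bounded separately continuous payoffs $p^{ij}:S_i\times S_j\to\mathbb R$ and $p^{ji}:S_j\times S_i\to\mathbb R$ with $p^{ji}(t,s)=\rho_{ij}\,p^{ij}(s,t)$.

Player $i$ receives $p_i=\sum_{j:[i,j]\in E}p^{ij}$. Mixed strategies are Borel probability measures. An *$\varepsilon$-equilibrium* is a mixed profile at which no player can gain more than $\varepsilon$ by deviating.

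Separately continuous functions on $S_i\times S_j$ are Borel, so expected payoffs are defined. The sets $\Delta(S_i)$ of mixed strategies are convex and weakly compact. By dominated convergence, $p^{ij}$ is separately continuous on $\Delta(S_i)\times\Delta(S_j)$.

An edge is *competitive* if its rate is negative, and *cooperative* otherwise. Rates are a natural description of competitive edges, since the two payoffs of a finite strictly competitive game are affinely related (Adler et al. [1]).

*Rescaling* multiplies the payoffs of each player $i$ by some $\lambda_i>0$, which replaces $\rho_{ij}$ by $\rho_{ij}\lambda_j/\lambda_i$. It affects none of the existence questions below.

DEFINITION 2. A network is *balanced* if it can be rescaled so that all rates are $\pm1$; equivalently, the product of the $|\rho_{ij}|$ around every cycle is 1. A balanced network is

- *zero-sum* if all its edges are competitive;
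- *one-team* if there is a set $T\subseteq V$ that contains both ends of each cooperative edge and exactly one end of each competitive edge.

THEOREM 1. *Let $\mathcal N$ be a network.*

(a) *Every game on $\mathcal N$ has a Nash equilibrium if and only if $\mathcal N$ is zero-sum.*

(b) *Every game on $\mathcal N$ has an $\varepsilon$-equilibrium for every $\varepsilon>0$ if and only if $\mathcal N$ is zero-sum or one-team.*

The positive statements use the following case of Sion's theorem [17]. If $X,Y$ are compact convex sets and $R:X\times Y\to\mathbb R$ is affine and continuous in each variable separately, then $\min_y\max_xR=\max_x\min_yR$.

PROPOSITION 1. *Every game on a zero-sum network has a Nash equilibrium.*

PROOF. This is the duality argument of [7]. Rescale so that $\sum_ip_i=0$, and put $R(x,y)=\sum_ip_i(x_i,y_{-i})$ for mixed profiles $x,y$. Since $R(x,x)=0$, we have $\min_y\max_xR=\max_x\min_yR\le0$. A minimizer $y$ satisfies
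$$\sum_i\Big(\max_{s\in S_i}p_i(s,y_{-i})-p_i(y)\Big)\le0 .$$
Each term is nonnegative, so each is zero. Q.E.D.

Only the identity $\sum_ip_i=0$ was used, so the proof also covers polymatrix games that are zero-sum in the global sense of [7].

PROPOSITION 2. *Every game on a one-team network has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

PROOF. We adapt the team-maxmin argument of von Stengel and Koller [18]; see also Anagnostides et al. [2]. Rescale the rates to $\pm1$. Write $x$ for a mixed profile of $T$, and $y$ for one of $V\setminus T$. Let $\Phi(x,y)$ be the sum, over all edges, of the payoff on that edge to one endpoint in $T$. A deviating member of $T$ gains the increase in $\Phi$, and a deviating outsider gains the decrease in $\Phi$. As outsiders are nonadjacent, $\Phi$ is affine and continuous in $y$.

Let $\phi(x)=\min_y\Phi(x,y)$. Given $\tau\in(0,1)$, fix $x$ with $\phi(x)\ge\sup\phi-\tau^2$, and put
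$$D(z,y)=\sum_{i\in T}\big(\Phi(z_i,x_{-i},y)-\Phi(x,y)\big).$$
Uniformly, $\Phi(x+\tau(z-x),y)=\Phi(x,y)+\tau D(z,y)+O(\tau^2)$. Hence, with $C$ depending only on the game, for each $z$ there is a $y$ such that
$$\Phi(x,y)+\tau D(z,y)\le\phi(x)+C\tau^2 .$$
The left side is separately affine and continuous in $z$ and $y$, so by Sion's theorem a single $y$ works for all $z$.

Taking $z=x$ shows that no outsider can gain more than $C\tau^2$. Since $\Phi(x,y)\ge\phi(x)$, we also have $D(z,y)\le C\tau$ for all $z$. Thus no member of $T$ can gain more than $C\tau$. Q.E.D.

A single cooperative edge already destroys exact existence. The example is in the spirit of the unsolvable affine variational inequalities of Frasca and Villani [8].

PROPOSITION 3. *If $\mathcal N$ has a cooperative edge, some game on $\mathcal N$ has no Nash equilibrium.*

PROOF. Rescale that edge to rate 1, and give all other edges zero payoffs. Its endpoints choose $x$ and $y$ in the unit ball of $L^2[0,1]$, which is compact and metrizable in the weak topology. With $b(t)=(1-t)/2$, both receive
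$$\int_0^1\big(t\,x(t)y(t)+b(t)x(t)+b(t)y(t)\big)\,dt .$$
This is affine and weakly continuous in each variable. So the barycenters of a mixed equilibrium form a pure equilibrium $(x,y)$.

Since $b(t)/t\notin L^2$, neither $ty+b$ nor $tx+b$ is zero. Thus $\|x\|=\|y\|=1$, $ty+b=\lambda x$, and $tx+b=\mu y$ for some $\lambda,\mu>0$. By symmetry assume $\mu\le\tau:=\sqrt{\lambda\mu}$. Eliminating $y$ gives
$$(\tau^2-t^2)\,x(t)=(t+\mu)\,b(t).$$
If $\tau<1$, then $x$ has a pole at $\tau$ and is not in $L^2$. If $\tau\ge1$, then $0\le x(t)\le b(t)/(\tau-t)\le1/2$ almost everywhere, contradicting $\|x\|=1$. Q.E.D.

Call a network *bad* if some game on it has no $\varepsilon$-equilibrium for some $\varepsilon>0$. It remains to show that every network that is neither zero-sum nor one-team is bad. This occupies §§3–5.

## 3. Two constructions in Hilbert space

We write $\|\cdot\|$ for Hilbert norms, and $e_1,e_2,\dots$ for the standard basis of $\ell_2$. For $x\in\ell_2$, let $x_{[q]}=(x_{q-2},\dots,x_{q+2})$, where $x_q=0$ for $q\le0$.

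### 3.1. A map without approximate fixed points

Lipschitz maps of this kind are due to Lin and Sternfeld [14], whose use of a cone over an infinite path we follow. We need a version that is also smooth, sparse, and of a special form.

LEMMA 1. *There are $\eta\in(0,1]$ and a smooth map $G:\ell_2\to\ell_2$, with bounded first and second derivatives, such that:*

(a) *$G(x)$ is nonnegative, has at most three nonzero coordinates, and satisfies $\|G(x)\|_1\le1$. Moreover, $G(x)=0$ when $\|x\|\ge3$.*

(b) *$\|G(x)-x\|_\infty\ge\eta$ when $\|x\|\le2$. Hence $\|G(x)-x\|\ge\eta$ for all $x$.*

(c) *$G_q(x)=\Lambda_q(x_{[q]};\pi(x))$, where, for some even $N\ge2$,*
$$\pi(x)=\Big(\sum_qx_q^2,\ \sum_qx_q^N,\ \sum_qx_q^{2N},\ \sum_qx_q^Nx_{q+1}^N\Big).$$
*The functions $\Lambda_q$ are smooth and compactly supported on $\mathbb R^9$, and $\Lambda_q=\Lambda_2$ for $q\ge2$. Also $\Lambda_2(0;\pi(x))=0$ for all $x$.*

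PROOF. *Step 1: a map without fixed points.* Define a path $\gamma$ by $\gamma(t)_q=(1-|t-q|)_+$ for $t\ge1$, and $\gamma(t)=e_1$ for $t\le1$. For $\|x\|\le3$, put
$$a=\|x\|_\infty,\qquad b=\sup_{|p-q|\ge2}|x_px_q|^{1/2},\qquad h=a-b,\qquad w_q=(|x_q|-b)_+ .$$
The support of $w$ lies within two consecutive indices, and $\|w\|_\infty=h$. So if $h>0$, then $w=\|w\|_1\gamma(t)$ for a unique $t\ge1$.

Let $\mu$ be $6h-1$ truncated to $[0,1]$, and let $c$ be $12h-5$ truncated to $[-1,1]$. Set
$$g(x)=\mu\,\gamma(t+c)+(1-\mu)e_1,$$
which we read as $e_1$ when $h=0$.

Suppose $g(x)=x$. If $\mu=1$, then $x$ lies on the path. Hence $b=0$, $x=\gamma(t)$, and $h\ge1/2$, so $g(x)=\gamma(t+1)\ne x$. If $\mu<1$, then $h<1/3$, so $c=-1$ and $x\ne e_1$. This forces $\mu>0$ and $t>1$. Then $x_{\lceil t\rceil}\ne0$, while $g(x)$ is supported on smaller indices. So $g$ has no fixed point.

*Step 2: a local formula.* Let $W_q=\sum_{|j|\le2}w_{q+j}$ and $Y_q=\sum_{|j|\le2}(j+c)w_{q+j}$. We claim that
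$$g_1=1-\mu+\mu\frac{(W_1-(Y_1)_+)_+}{\max(W_1,1/6)},\qquad g_q=\mu\frac{(W_q-|Y_q|)_+}{\max(W_q,1/6)}\quad(q\ge2).$$
We may assume $\mu>0$. If the support of $w$ lies in $[q-2,q+2]$, then $W_q\ge h>1/6$ and $Y_q=W_q(t+c-q)$, so the fraction equals $\gamma(t+c)_q$. Otherwise $|t-q|>2$, and the support meets that interval at most in an endpoint. Then both the fraction and $\gamma(t+c)_q$ vanish.

Thus $g_q$ is a continuous function of $(x_{[q]},a,b)\in\mathbb R^7$, and it is the same function for all $q\ge2$. In particular, $g$ is uniformly continuous for $\|\cdot\|_\infty$ on the ball $\|x\|\le3$.

*Step 3: a uniform gap.* The values of $g$ lie in the sets $Z_q=\operatorname{conv}\{e_1,e_q,e_{q+1}\}$. On each $Z_q$, the function $\|g(z)-z\|_\infty$ has a positive minimum. For $q\ge4$, shifting indices shows that this minimum does not depend on $q$. So the function is bounded away from zero on $\bigcup_qZ_q$.

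If $\|g(x^n)-x^n\|_\infty\to0$, then by uniform continuity the points $z^n=g(x^n)$ satisfy $\|g(z^n)-z^n\|_\infty\to0$, which is impossible. Hence $\|g(x)-x\|_\infty\ge4\eta$ on the ball, for some $\eta\in(0,1]$.

*Step 4: smoothing.* Write $\pi=(\pi_0,\pi_1,\pi_2,\pi_3)$. On the ball,
$$a^N\le\pi_1\le9a^{N-2},\qquad b^{2N}\le\pi_1^2-\pi_2-2\pi_3=\sum_{|p-q|\ge2}(x_px_q)^N\le81\,b^{2N-4}.$$
Taking roots, $a$ and $b$ are uniformly approximated by continuous functions of $\pi(x)$ as $N\to\infty$. By Step 2 and mollification in $\mathbb R^9$, we can choose $N$ and smooth compactly supported functions $\Gamma_q$, equal for all $q\ge2$, such that
$$|\Gamma_q(x_{[q]};\pi(x))-g_q(x)|\le\eta/2\qquad(\|x\|\le3).$$

Choose a smooth $\psi$ with $(\tau-2\eta)_+\le\psi(\tau)\le(\tau-\eta)_+$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,4]$ and to 0 on $[8,\infty)$. Put $\Lambda_q=\chi(\pi_0)\,\psi(\Gamma_q)$, and define $G$ by (c).

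Then $G=0$ for $\|x\|^2\ge8$, and $0\le G_q\le(g_q-\eta/2)_+$ on the ball. This gives (a). For $\|x\|\le2$ we also have $G_q\ge g_q-3\eta$, which gives (b).

Near any point $x$ of the open ball, only the three or fewer coordinates in the support of $g(x)$ can be nonzero in $G$. So $G$ is smooth, with bounded first and second derivatives. Finally, letting $q\to\infty$ in $G_q(x)=\Lambda_2(x_{[q]};\pi(x))$ gives $\Lambda_2(0;\pi(x))=0$. Q.E.D.

### 3.2. Stable functions

To pass later from Hilbert balls to compact strategy sets, we use Grothendieck's double limit condition [10], in the form used by Krivine and Maurey [12]. Let $\operatorname{Lim}$ denote the limit along a fixed nonprincipal ultrafilter on $\mathbb N$. A bounded function $k(u,v)$ is *stable* if, for all sequences $(u^m)$ and $(v^n)$,
$$\operatorname{Lim}_m\operatorname{Lim}_nk(u^m,v^n)=\operatorname{Lim}_n\operatorname{Lim}_mk(u^m,v^n).$$

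Let $B$ be a ball about the origin in a Hilbert sum $H_1\oplus H_2\oplus\cdots$. A *local sum* is a function $\sum_qk_q$ on $B\times B$ with three properties:

- each $k_q$ is a $C^2$ function of the blocks $u_p,v_p$ with $|p-q|\le2$;
- for $q\ge2$, both $k_q$ and its first derivative vanish at the origin;
- the second derivatives are bounded on $B\times B$, uniformly in $q$.

LEMMA 2. (i) *Bounded functions of $u$ alone or of $v$ alone are stable. So are inner products $\langle\Phi(u),\Psi(v)\rangle$ of bounded maps into a Hilbert space, and continuous functions of finitely many stable functions.*

(ii) *Let $\Xi\subset\mathbb R^4$ be compact. Suppose $k(u,v;\xi)$ is stable for each $\xi\in\Xi$, and is Lipschitz in $\xi$ uniformly in $(u,v)$. If $\xi(u,v)\in\Xi$ has stable coordinates, then $k(u,v;\xi(u,v))$ is stable.*

(iii) *A local sum of stable functions is stable.*

PROOF. (i) For an inner product, both iterated limits equal the inner product of the weak limits. The other claims are immediate.

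(ii) Let $\xi^*$ be the common iterated limit of $\xi(u^m,v^n)$. Replacing $\xi(u^m,v^n)$ by $\xi^*$ changes neither iterated limit of $k$.

(iii) By (i) we may drop $k_1$. Let $\alpha_q(u)$ be the norm of the blocks $q-2,\dots,q+2$ of $u$, so that $\sum_q\alpha_q(u)^2\le5\|u\|^2$. Since $k_q(u,0)=O(\alpha_q(u)^2)$, the sum $\sum_qk_q(u,0)$ is a bounded function of $u$ alone. The same holds for $v$. Subtracting $k_q(u,0)+k_q(0,v)$ from $k_q$ and using the bound on mixed derivatives, we may assume
$$|k_q(u,v)|\le C\alpha_q(u)\alpha_q(v).$$

For fixed $m$, Cauchy–Schwarz shows that $\sum_qk_q(u^m,v^n)$ converges uniformly in $n$. So $\operatorname{Lim}_n$ commutes with the sum. The resulting terms are bounded by $C\alpha_q(u^m)\beta_q$, where $\beta_q=\operatorname{Lim}_n\alpha_q(v^n)$ is square-summable. So the new series converges uniformly in $m$, and $\operatorname{Lim}_m$ commutes with it too. The same argument applies in the other order, and the two results agree term by term. Q.E.D.

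### 3.3. A saddle without approximate critical points

THEOREM 2. *There are a separable Hilbert space $H$ and a smooth function $P:H\times H\to\mathbb R$, bounded together with its first and second derivatives, such that*
$$f(u,v)=\|u\|^2-\|v\|^2+P(u,v)\qquad\text{satisfies}\qquad\inf_{H\times H}\|\nabla f\|>0 .$$
*Moreover, $f$ is stable on $B\times B$ for every ball $B$ about the origin.*

We borrow three devices from [4], following the account in [5]. An outer fixed-point problem switches copies of an inner one on and off. Each inner problem is repeated with a range of quadratic offsets. A harmonic sum then shows that one offset nearly cancels the feedback from the switches. In our construction $G$ serves as both problems, so neither has a solution, and the sparsity of $G$ keeps all estimates finite.

PROOF. *The construction.* Let $K\ge2$ be an integer, to be chosen below. Let $H$ be the Hilbert sum of copies of $\ell_2$ indexed by pairs $(q,l)$ with $q\ge1$ and $-K\le l\le K$. Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. For $x,d\in H$, put
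$$r_q=\sum_l\|d_{ql}\|^2,\qquad\sigma_q(r)=\theta\Big(\frac{G_q(r)-r_q}{\eta}\Big),\qquad A_q=\sum_l\langle G(x_{ql}),d_{ql}\rangle .$$
Here $r=(r_q)$ lies in $\ell_1\subset\ell_2$. Define
$$P=\sum_q\sigma_q(r)A_q,\qquad F=P+\sum_{q,l}\Big\langle\frac{l\eta}{2}d_{ql}-x_{ql},\,d_{ql}\Big\rangle .$$

Call $q$ *live* at a point if $G_q(r)-r_q\ge\eta/2$. Since $G(r)-r$ varies continuously in $\ell_2$, only the live indices contribute to $P$ near that point. By Lemma 1(a), at most three indices are live, and each live index has $r_q\le1$. If any index is live, then also $\|r\|\le3$. The first and second derivatives of the map $d\mapsto r\in\ell_2$ have norms at most $2\|r\|_\infty^{1/2}$ and 2. It follows that $P$ is smooth and is bounded together with its first two derivatives.

*The gradient.* We have
$$\nabla_{x_{ql}}F=-d_{ql}+\sigma_q\,DG(x_{ql})^*d_{ql},\tag{1}$$
$$\nabla_{d_{ql}}F=\sigma_qG(x_{ql})-x_{ql}+(l\eta+\nu_q)d_{ql},\qquad\nu_q:=2\sum_{p\text{ live}}\frac{\partial\sigma_p}{\partial r_q}A_p .\tag{2}$$
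The derivatives $\partial\sigma_p/\partial r_q$ are bounded independently of $K$. Suppose that $\|\nabla F\|<\eta/2$ at some point.

Let $p$ be live, so that $\|d_{pl}\|\le1$ for all $l$. If $G(x_{pl})\ne0$, then $\|x_{pl}\|\le3$, and (2) gives $|l\eta+\nu_p|\,\|d_{pl}\|\le5$. Each interval $[j,j+1)$ contains at most two of the numbers $|l+\nu_p/\eta|$. Therefore
$$|A_p|\le\sum_l\min\Big(1,\frac5{|l\eta+\nu_p|}\Big)\le2+\frac{10}{\eta}\sum_{j=1}^{2K+1}\frac1j .$$
Hence $|\nu_q|\le C\log K$ for every $q$, where $C$ depends only on $G$, $\eta$, and $\theta$. Fix $K$ so large that $C\log K\le K\eta$.

We claim that no $q$ has $\sigma_q=1$. Such a $q$ would be live, and some $l$ would satisfy $|l\eta+\nu_q|\le\eta/2$. Then (2) and Lemma 1(b) would give $\|\nabla_{d_{ql}}F\|\ge\eta-\eta/2$, contrary to assumption.

Next, (1) gives
$$\sum_{q:\,\sigma_q=0}r_q\le\|\nabla F\|^2<\eta^2/4 .\tag{3}$$
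All other indices have $r_q\le G_q(r)$, so $\|r\|\le\|r\|_1\le2$. By Lemma 1(b), some $q$ has $|G_q(r)-r_q|\ge\eta$. If $G_q(r)-r_q\ge\eta$, then $\sigma_q=1$, which we have excluded. Otherwise $\sigma_q=0$ and $r_q\ge\eta$, contradicting (3). Thus $\|\nabla F\|\ge\eta/2$ everywhere.

Now substitute
$$d_{ql}=u_{ql}+v_{ql},\qquad x_{ql}=\frac{l\eta}{2}(u_{ql}+v_{ql})-(u_{ql}-v_{ql}).$$
This is a bounded linear change of variables with bounded inverse. It turns $F$ into $f=\|u\|^2-\|v\|^2+P$, which proves the first assertion.

*Stability.* By Lemma 2(i), it suffices to show that $P$ is stable. On $B\times B$, the vectors $x_{ql}$ and $r$ all lie in one ball of $\ell_2$. Let $\Xi$ be the closure of the image of that ball under $\pi$. By Lemma 1(c), $\Lambda_2(0;\xi)=0$ on $\Xi$. So, for $\xi,\xi'\in\Xi$ and a suitable constant $C$,
$$|\Lambda_2(y;\xi)|\le C\|y\|,\qquad|\Lambda_2(y;\xi)-\Lambda_2(y;\xi')|\le C\|y\|\,\|\xi-\xi'\| .\tag{4}$$

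First fix $(q,l)$, and write $x=x_{ql}$ and $d=d_{ql}$. Take as blocks the coordinates of this copy of $\ell_2$. The following are local sums: $\|d\|^2$, the coordinates of $\pi(x)$, and, for fixed $\xi\in\Xi$,
$$\sum_j\Lambda_j(x_{[j]};\xi)\,d_j .$$
Their terms are continuous functions of finitely many coordinates of $u$ and $v$, so all these sums are stable by Lemma 2(i) and (iii). The last one is uniformly Lipschitz in $\xi$, by (4) and Cauchy–Schwarz. By Lemma 2(ii), $\langle G(x),d\rangle$ is stable. Hence every $r_q$ and every $A_q$ is stable.

Now take as the $q$th block the sum of the copies $(q,l)$ over all $l$. The coordinates of $\pi(r)$ are local sums of stable functions. For fixed $\xi\in\Xi$, so is
$$\sum_q\theta\Big(\frac{\Lambda_q(r_{[q]};\xi)-r_q}{\eta}\Big)A_q ,$$
because by (4) a term with $q\ge2$ vanishes unless $\|r_{[q]}\|\ge\eta/(2C)$. This condition does not involve $\xi$, and at each point of $B\times B$ it holds for a uniformly bounded number of indices. So the sum is uniformly Lipschitz in $\xi$. Lemma 2(ii), with $\xi=\pi(r)$, shows that $P$ is stable. Q.E.D.

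## 4. Three transformations

The first transformation replaces Hilbert balls by compact spaces. The other two carry examples from one network to another.

LEMMA 3 (COMPACTIFICATION). *Give each player of $\mathcal N$ a closed ball in a separable Hilbert space as strategy set. Let the edge payoffs respect the rates, and be bounded, norm-continuous, and stable. If for some $\varepsilon>0$ there is no finitely supported $\varepsilon$-equilibrium, then $\mathcal N$ is bad.*

PROOF. Let $D_i$ be a countable dense subset of the ball of player $i$. Identify $s\in D_i$ with the list of all numbers $p^{ij}(s,t)$, for neighbors $j$ and $t\in D_j$. Let $S_i$ be the closure of $D_i$ in the product topology. It is compact and metrizable.

Given $s\in S_i$ and $t\in S_j$, choose $s_m\to s$ from $D_i$ and $t_n\to t$ from $D_j$. The limit $a_n=\lim_mp^{ij}(s_m,t_n)$ exists and depends only on $s$ and $t_n$. Since $p^{ji}$ is a nonzero multiple of $p^{ij}$, the limit $b_m=\lim_np^{ij}(s_m,t_n)$ exists and depends only on $s_m$ and $t$.

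Applying stability to subsequences shows that every limit point of $(a_n)$ equals every limit point of $(b_m)$. So both sequences converge to one number, which is independent of both choices. Call it $p^{ij}(s,t)$. For fixed $t$, we have $p^{ij}(s_m,t)\to p^{ij}(s,t)$ for every $s$ and every sequence from the dense set $D_i$ tending to $s$. A diagonal argument then gives continuity in $s$. Continuity in $t$ is symmetric, so we have a game on $\mathcal N$.

Suppose that $x$ is an $\varepsilon/2$-equilibrium of this game. Each $x_i$ is a weak limit of finitely supported measures $x_i^m$ on $D_i$. The functions $p^{ji}(\cdot,x_i^m)$ converge pointwise and boundedly to $p^{ji}(\cdot,x_i)$. Hence they converge weakly in the space of continuous functions on the disjoint union of the neighbors' sets $S_j$.

By Mazur's theorem, convex combinations of them converge uniformly. So we can replace every $x_i$ by a finitely supported measure on $D_i$ while changing all payoffs and all deviation payoffs by less than $\varepsilon/4$. The new profile is an $\varepsilon$-equilibrium against deviations in $D_i$, and by continuity against deviations in the whole ball. This is a contradiction. Q.E.D.

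LEMMA 4 (FOLDING). *Suppose that a map from the vertices of $\mathcal N'$ to those of $\mathcal N$ sends edges to edges and preserves rates. If $\mathcal N'$ is bad, so is $\mathcal N$.*

PROOF. Given a game on $\mathcal N'$, let player $i$ of $\mathcal N$ choose strategies for all her preimages and collect their payoffs. If she has no preimage, she has a single strategy. This defines a game on $\mathcal N$. The preimages of a player are pairwise nonadjacent. So expected payoffs depend only on the marginals, and changing one preimage's strategy does not affect the payoffs of the other preimages. Hence the marginals of an $\varepsilon$-equilibrium form an $\varepsilon$-equilibrium on $\mathcal N'$. Q.E.D.

The next construction is related to the copy gadget of [11].

LEMMA 5 (SUBDIVISION). *A bad network remains bad when an edge of rate $-1$ is replaced by a path of three edges of rate $-1$.*

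PROOF. Let the edge be $[i,j]$, write $k=p^{ij}$, and let the new path be $i,a,b,j$. Player $a$ has strategy set $\{\pm2\}\times S_j$, and we read $(\pm2,t)$ as a point mass of weight $\pm2$ at $t$. A mixed strategy of $a$ thus yields a signed measure $\alpha$ on $S_j$. In the same way, $b$ chooses a signed measure $\beta$ on $S_i$.

Player $a$ pays $k(x_i,\alpha)$ to $i$, player $b$ pays $k(\beta,\alpha)$ to $a$, and player $j$ pays $k(\beta,x_j)$ to $b$. Put
$$\delta_a=\sup_t|k(\beta-x_i,t)|,\qquad\delta_b=\sup_s|k(s,x_j-\alpha)| .$$
The best responses of $a$ and $b$ earn $2\delta_a$ and $2\delta_b$. Their actual payoffs add up to
$$k(\beta,x_j)-k(x_i,\alpha)=k(\beta-x_i,x_j)+k(x_i,x_j-\alpha)\le\delta_a+\delta_b .$$
At an $\varepsilon$-equilibrium, therefore, $\delta_a+\delta_b\le2\varepsilon$. Every strategy of $i$ or $j$ then earns within $2\varepsilon$ of what it earns in the original game. So the strategies of the original players form a $5\varepsilon$-equilibrium of that game. Q.E.D.

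## 5. Networks without approximate equilibria

We first treat the network of Example 2.

PROPOSITION 4. *The path on four vertices with rates $1,-1,1$ is bad.*

PROOF. Take $f$ and $P$ from Theorem 2. Let $M>0$ be a Lipschitz constant of $\nabla f$, and let $B\subset H$ be the closed ball about the origin of radius $\sup\|\nabla P\|$. Players $1,2,3,4$ choose $u',u,v,v'\in B$, respectively. The payoffs are:

- on $[1,2]$, both players receive $-M\|u-u'\|^2$;
- on $[2,3]$, player 2 pays $f(u,v)$ to player 3;
- on $[3,4]$, both players receive $-M\|v-v'\|^2$.

All of these are stable. Consider a finitely supported $\varepsilon$-equilibrium. Regard the four strategies as independent random vectors, and use bars for their means.

By moving to $\bar u$, player 1 gains $M\,\mathbb E\|u'-\bar u\|^2$. Hence $\|\bar u'-\bar u\|=O(\sqrt\varepsilon)$. Up to a constant, the cost to player 2 of a strategy $z$ is
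$$\phi(z)=\mathbb Ef(z,v)+M\|z-\bar u'\|^2 .$$
This is $M$-strongly convex, so its minimizer $u^*$ on $B$ satisfies $\mathbb E\|u-u^*\|^2\le2\varepsilon/M$. The same reasoning applies to players 4 and 3, and gives a best response $v^*$ of player 3 with $\mathbb E\|v-v^*\|^2\le2\varepsilon/M$. Consequently,
$$\|\nabla\phi(u^*)-\nabla_uf(u^*,v^*)\|=O(\sqrt\varepsilon).$$

The point $u^*-\frac12\nabla_uf(u^*,v^*)=-\frac12\nabla_uP(u^*,v^*)$ lies in $B$. Optimality of $u^*$ therefore gives
$$\langle\nabla\phi(u^*),\nabla_uf(u^*,v^*)\rangle\le0,$$
and so $\|\nabla_uf(u^*,v^*)\|=O(\sqrt\varepsilon)$. Symmetrically, using the point $v^*+\frac12\nabla_vf=\frac12\nabla_vP\in B$, we get $\|\nabla_vf(u^*,v^*)\|=O(\sqrt\varepsilon)$.

For small $\varepsilon$ this contradicts Theorem 2. Lemma 3 completes the proof. Q.E.D.

For unbalanced networks we use a chain of imitation games, in the manner of McLennan and Tourky [15]. Winding many times around an unbalanced cycle makes one edge of the chain almost one-way.

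PROPOSITION 5. *Every unbalanced network is bad.*

PROOF. There is a cycle, of length $\ell$ say, which we can orient so that $\prod_i|\rho_{i+1,i}|=\kappa^{2\ell}$ with $0<\kappa<1$. Winding around it repeatedly gives a cycle network on players $1,\dots,L$ with product $\kappa^{2L}$, where $L$ is any multiple of $\ell$. By Lemma 4, it suffices to show that this network is bad for large $L$. Rescale it so that
$$|\rho_{i+1,i}|=\kappa\quad(i<L),\qquad|\rho_{1,L}|=\kappa^{L+1}.$$

Player $i$ chooses $x_i$ in the unit ball of $\ell_2$. Write $x_0=G(x_L)$, which lies in the same ball. On the edge to her predecessor, player $i$ receives $-\|x_i-x_{i-1}\|^2$. The rates determine the remaining payoffs. All payoffs are stable by Lemma 2(i).

Suppose there is a finitely supported $\kappa^L$-equilibrium. The payoff of player $L$ on the edge $[L,1]$ ranges over an interval of length at most $4\kappa^{L+1}$. After we delete this payoff, the profile is still a $5\kappa^L$-equilibrium.

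Let $m_i=\mathbb Ex_i$ for $0\le i\le L$. Up to a constant, a strategy $z$ now gives player $i$ the payoff
$$-\|z-m_{i-1}\|^2\pm\kappa\|z-m_{i+1}\|^2,$$
where the second term is absent for $i=L$. This function is strongly concave. Its maximizer $z_i$ on the ball satisfies
$$\mathbb E\|x_i-z_i\|^2\le\delta^2:=\frac{5\kappa^L}{1-\kappa}.$$
For $i<L$, first-order optimality in the direction $m_{i-1}-z_i$ gives $\|z_i-m_{i-1}\|\le\kappa\|z_i-m_{i+1}\|$. For $i=L$ we have $z_L=m_{L-1}$. Therefore
$$\|m_L-m_{L-1}\|\le\delta,\qquad\|m_i-m_{i-1}\|\le2\delta+\kappa\|m_{i+1}-m_i\|\quad(i<L).$$
It follows that $\|m_L-m_0\|\le2L\delta/(1-\kappa)$.

Also $\mathbb E\|x_L-m_L\|^2\le\delta^2$, so $\|m_0-G(m_L)\|\le\operatorname{Lip}(G)\,\delta$. By Lemma 1(b),
$$\eta\le\|G(m_L)-m_L\|\le\Big(\frac{2L}{1-\kappa}+\operatorname{Lip}(G)\Big)\delta .$$
The right side tends to zero as $L\to\infty$. So for large $L$ there is no such equilibrium, and Lemma 3 applies. Q.E.D.

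**Proof of Theorem 1.** Propositions 1 and 2 give the two "if" statements. A network that is not zero-sum has a cooperative edge or is unbalanced, so Propositions 3 and 5 complete part (a).

For (b), let $\mathcal N$ be neither zero-sum nor one-team. By Proposition 5 we may assume that it is balanced, and we rescale its rates to $\pm1$. Let $V_0\ne\emptyset$ be the set of endpoints of cooperative edges. By connectedness, every vertex can be reached from $V_0$ by a walk of competitive edges.

We claim that some walk of competitive edges from $V_0$ to $V_0$ has odd length. Otherwise, all competitive walks from $V_0$ to a given vertex have the same parity. The set $T$ of even vertices then contains $V_0$ and exactly one end of each competitive edge, so $\mathcal N$ is one-team.

Extend an odd walk by a cooperative edge at each end. The result is a rate-preserving image of a path with rates $1,-1,\dots,-1,1$, in which the number of competitive edges is odd. That path is bad by Proposition 4 and repeated use of Lemma 5. Hence $\mathcal N$ is bad by Lemma 4. Q.E.D.

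*Remark 1.* Theorem 1 is unchanged if every strategy set is required to be $[0,1]$. Map the Cantor set continuously onto the point masses of $S_i$, and interpolate linearly across its gaps. This gives a continuous map $[0,1]\to\Delta(S_i)$, along which the payoffs pull back to bounded separately continuous functions. The barycenters of an $\varepsilon$-equilibrium of the new game form an $\varepsilon$-equilibrium of the old one, for every $\varepsilon\ge0$.

*Remark 2.* In the game of Proposition 4, merge player 1 with 3, and player 2 with 4, as in the proof of Lemma 4. Together with Remark 1, this yields a two-person game on the unit square, with bounded separately continuous payoffs, that has no $\varepsilon$-equilibrium for small $\varepsilon$. Adding a dummy player who balances the payoffs makes it zero-sum. So the polymatrix structure cannot be dropped from Proposition 1 either.

## 6. Discussion

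The duality proof of [7] establishes more than Nash's theorem can: it produces equilibria under separate continuity, where games in general lack even approximate ones. Among networks with fixed nonzero exchange rates, this conclusion holds for the zero-sum networks and for no others. One cooperative edge destroys it. One unbalanced cycle, however slight the imbalance, destroys even its approximate version.

Theorem 1 concerns existence in infinite games, and it allows arbitrary separately continuous payoffs on each edge. It does not exclude generalizations of minmax that restrict the edge payoffs in other ways, and it makes no claim about computation in finite games. Our constants are also far from optimized. In Example 1, with edge payoffs bounded by 1, Proposition 1 provides an $O(\delta)$-equilibrium, while the obstruction in Proposition 5 is much smaller. We leave open the true order of the best guarantee as $\delta\to0$.

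## References

[1] Adler I, Daskalakis C, Papadimitriou CH (2009) A note on strictly competitive games. *Proc. WINE*.

[2] Anagnostides I, Kalogiannis F, Panageas I, Vlatakis-Gkaragkounis EV, McAleer S (2023) Algorithms and complexity for computing Nash equilibria in adversarial team games. *Proc. EC*.

[3] Anagnostides I, Panageas I, Sandholm T, Yan J (2026) The computational complexity of team zero-sum games. arXiv:2606.16139.

[4] Bernasconi M, Castiglioni M (2026) The complexity of min-max optimization with product constraints. Preprint.

[5] Bernasconi M, Castiglioni M, Celli A, Hollender A (2026) The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000.

[6] Cai Y, Daskalakis C (2011) On minmax theorems for multiplayer games. *Proc. SODA*.

[7] Cai Y, Candogan O, Daskalakis C, Papadimitriou C (2016) Zero-sum polymatrix games: A generalization of minmax. *Math. Oper. Res.* 41(2):648–655.

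[8] Frasca M, Villani A (1989) A property of infinite-dimensional Hilbert spaces. *J. Math. Anal. Appl.* 139:352–361.

[9] Glicksberg IL (1952) A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* 3:170–174.

[10] Grothendieck A (1952) Critères de compacité dans les espaces fonctionnels généraux. *Amer. J. Math.* 74:168–186.

[11] Hollender A, Maystre G, Nagarajan SG (2025) The complexity of two-team polymatrix games with independent adversaries. *Proc. ICLR*.

[12] Krivine JL, Maurey B (1981) Espaces de Banach stables. *Israel J. Math.* 39:273–295.

[13] Levy YJ (2020) On games without approximate equilibria. *Internat. J. Game Theory* 49:1125–1128.

[14] Lin PK, Sternfeld Y (1985) Convex sets with the Lipschitz fixed point property are compact. *Proc. Amer. Math. Soc.* 93:633–639.

[15] McLennan A, Tourky R (2005) From imitation games to Kakutani. Manuscript.

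[16] Simon RS, Tomkowicz G (2018) A Bayesian game without ε-equilibria. *Israel J. Math.* 227(1):215–231.

[17] Sion M (1958) On general minimax theorems. *Pacific J. Math.* 8:171–176.

[18] von Stengel B, Koller D (1997) Team-maxmin equilibria. *Games Econom. Behav.* 21:309–321.
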